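# A Central Limit Theorem for the Sample Minkowski Polytope in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonetti and Vitale used Minkowski's existence theorem to turn a centered random sample in $\mathbb R^d$ into a polytope. They proved a strong law for the polytope and a central limit theorem for its surface area measure. We prove a central limit theorem for the polytope itself, placed with its center of mass at the origin. If the sampled law is absolutely continuous with $E|X|^2<\infty$ and $E|X-EX|^{-1}<\infty$, then the integral of any continuous function over the polytope is asymptotically normal about its median, at rate $\sqrt n$. This holds for every $d\ge2$ and needs no smoothness of the limiting body. For the volume, the negative moment can be dropped. For $d\ge6$ the median cannot in general be replaced by the limiting value.

## 1. Introduction

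The strong law [2] and the central limit theorem [18] for Minkowski sums of random convex bodies both rest on the linearity of the support function. The sample Minkowski polytope $P_n$ of Bonetti and Vitale [3] is obtained from the data by solving a nonlinear problem, and here the two limit theorems have not been on an equal footing. The strong law in [3] says that $P_n$ converges to a convex body $K$. The central limit theorem there concerns only linear statistics of the facet normals and areas, which are the input to Minkowski's problem. It does not give the limit law of the volume of $P_n$, or of its inertia tensor.

Later work has bounded the size of the error. Abdallah and Mérigot [1] gave Hausdorff bounds for polytopes built from random normals, and Böröczky, Machado, and Ramos [4] found the sharp Hausdorff stability exponent for Minkowski's problem. The closest distributional results known to us concern optimal transport. Those for potentials and their functionals [7], [9] require smooth data and dimension at most three. That of del Barrio and Loubes [6] holds in all dimensions but treats the optimal cost, whose counterpart here is the volume.

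Our main result is Theorem 5. For an absolutely continuous law with $E|X|^2$ and $E|X-EX|^{-1}$ finite, it shows in every dimension that the integrals $\int_{P_n}f$, with $f$ continuous, are asymptotically normal about their medians, jointly with each other and with the statistics of [3]. It also identifies the variance and says exactly when it vanishes. The negative moment is finite whenever the density is bounded near the mean. The density may otherwise vanish or be discontinuous, and $K$ may have corners. When the mean is known, a reweighted version of the polytope obeys such a theorem for every nondegenerate law with second moments, and so for every convex body $K$ (Theorem 4).

As in [6], we use the Efron–Stein inequality to show that a statistic is asymptotically linear. This requires the effect of one single facet. We obtain it by trapping the solution of the linearized Minkowski problem between two difference quotients. We must then account for the subtraction of the sample mean, which tilts all the facets at once.

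## 2. Background and Preliminaries

Throughout, $d\ge2$, $B$ is the unit ball, $V$ is volume, and $'$ on a vector or matrix denotes transposition. A convex body $L$ has support function $h_L$, outer normal $n_L$, and surface area measure $S_L$; see [15]. We call $L$ *centered* if its center of mass is the origin. (In [3] the Steiner point is used.) The following is classical [15, Chapter 8]; for the continuity see also [1, Theorem 3.1].

**Theorem 1.** *The map $L\mapsto S_L$ is a homeomorphism from the centered convex bodies, with the Hausdorff metric, onto the finite measures $\nu$ on $S^{d-1}$ that satisfy $\int u\,d\nu=0$ and are not concentrated on a great subsphere, with the weak topology.*

Put $\hat\delta_x=|x|\delta_{x/|x|}$ and $\hat\delta_0=0$. For $g$ on $S^{d-1}$, let $\tilde g(x)=\int g\,d\hat\delta_x$ be its homogeneous extension. The bounded Lipschitz norm metrizes weak convergence, and $\|\hat\delta_x-\hat\delta_y\|_{BL}\le3|x-y|$ by [3, Lemma 1].

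Let $X,X_1,X_2,\dots$ be iid with a law $\mu$ that is not concentrated on a hyperplane. We always take $EX=0$. Define
$$\varphi=E\hat\delta_X,\qquad \nu_n=\frac1n\sum_{i=1}^n\hat\delta_{X_i},\qquad \varphi_n=\frac1n\sum_{i=1}^n\hat\delta_{X_i-\overline X_n}.\tag{1}$$
Let $K$ and $P_n$ be the centered bodies with surface area measures $\varphi$ and $\varphi_n$.

**Theorem 2** [3]. *If $\mu$ is absolutely continuous, then $P_n\to K$ almost surely. If also $E|X|^2<\infty$ and $g$ is of class $C^1$, then*
$$\int g\,d(\varphi_n-\varphi)=\int g\,d(\nu_n-\varphi)-\langle E\nabla\tilde g(X),\overline X_n\rangle+o_p(n^{-1/2}).$$

Fix a continuous $f:\mathbb R^d\to\mathbb R$ and write $J(L)=\int_Lf$. Choose $r,R>0$ with $2rB\subset K\subset\frac12RB$, and let $\mathcal K$ be the class of centered bodies with $rB\subset L\subset RB$. Positive constants $c,C$ depend only on $\mu$ (in deterministic statements, only on $K$) and on a bound for $|f|$ on $RB$.

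Minkowski's inequality $\int h_L\,dS_{M}\ge d\,V(M)^{(d-1)/d}V(L)^{1/d}$ implies, for $L\in\mathcal K$ and any convex body $M$,
$$V(M)-V(L)\le\frac{\Delta}{d-1}+C\Delta^2,\qquad \Delta=\int h_L\,d(S_M-S_L).\tag{2}$$
We also use *convergence of faces*: if $L_m\to L$, $x_m\to x$, and $h_L$ is differentiable at $x$, then the face of $L_m$ with outer normal $x_m$ converges to the point $\nabla h_L(x)$.

Write a polytope as $P=\{x:\langle x,y_i\rangle\le t_i,\ i\le N\}$. Here $(y,t)$ ranges over the open set on which the inequalities define $N$ distinct facets $F_i$ of a convex body. Let $u_i=y_i/|y_i|$ and $h_i=t_i/|y_i|$, and let $a_i$ and $c_i$ be the area and center of mass of $F_i$. For continuous $\psi$,
$$d\int_P\psi=\sum_i\frac1{|y_i|}\int_{F_i}\psi(x)\,\big(dt_i-\langle x,dy_i\rangle\big).\tag{3}$$
This first variation formula allows redundant inequalities, provided each facet lies in only one of the bounding hyperplanes. A $(d-2)$-face of $P$ lies in exactly two facets, so the formula applies again within the hyperplane of $F_i$. The resulting integrals over the sets $F_i\cap F_j$ are continuous in $(y,t)$. Hence $a_i$ and $c_i$ are $C^1$ and $V$ is $C^2$, even where the combinatorial type changes.

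Now let $P\in\mathcal K$ and keep the normals fixed. The Hessian $H=(\partial a_i/\partial h_j)$ of $V$ is symmetric. Its off-diagonal entries are
$$w_{ij}=\operatorname{vol}_{d-2}(F_i\cap F_j)/\sin\angle(u_i,u_j)$$
for adjacent facets, and $w_{ij}=0$ otherwise; we put $w_{ii}=0$. By homogeneity $Hh=(d-1)a$. By translation invariance $H$ annihilates the *linear* vectors $(\langle x,u_i\rangle)_i$.

Products and inequalities of vectors in $\mathbb R^N$ are taken componentwise, and $\|z\|_q^q=\sum a_i|z_i|^q$. Let $\Pi$ be the $\|\cdot\|_2$-orthogonal projection onto the linear vectors. Call $z$ *normalized* if $\Pi z=0$, that is, if $\sum a_iz_iu_i=0$. Cauchy's projection formula gives $\sum a_iu_iu_i'\ge cI$, so $\|\Pi z\|_\infty\le C\|z\|_1$.

Let $\dot c_i[z]$ be the derivative of $c_i$ when $h$ moves in the direction $z$. Then $\dot c_i[h]=c_i$ and $\dot c_i[(\langle x,u_j\rangle)_j]=x$. If $z_i=0$, then $a_i\dot c_i[z]=\sum_jw_{ij}z_j(c_{ij}-c_i)$, where $c_{ij}$ is the center of mass of $F_i\cap F_j$. Thus
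$$a_i|\dot c_i[z]|\le\operatorname{diam}F_i\sum_jw_{ij}|z_j|\qquad\text{if }z_i=0.\tag{4}$$
From $Hh=(d-1)a$ we get
$$\mathcal E(z):=\frac12\sum_{i,j}w_{ij}h_ih_j\Big(\frac{z_i}{h_i}-\frac{z_j}{h_j}\Big)^2=(d-1)\sum_i\frac{a_iz_i^2}{h_i}-\langle Hz,z\rangle.\tag{5}$$
Finally, $(H\mathbf 1)_i=\sum_jw_{ij}(1-\langle u_i,u_j\rangle)$ and $\langle H\mathbf 1,h\rangle=(d-1)\sum a_i$, so
$$\sum_{i,j}w_{ij}|u_i-u_j|^2\le C.\tag{6}$$

## 3. The Influence Function

In this section $K$ is an arbitrary centered convex body and $\varphi=S_K$. For $L\in\mathcal K$ and Borel $A\subset S^{d-1}$, put
$$f_L(x)=f(x)-\Big\langle x,\frac1{V(L)}\int_{\partial L}f\,n_L\Big\rangle,\qquad \omega_L(A)=\int_{n_L^{-1}(A)}f_L.$$
Then $|\omega_L|\le CS_L$, and $\int u\,d\omega_L=0$ by the divergence theorem. So for $0<|s|\le s_0$, with $s_0$ a small constant, there is a body $L_s$ with surface area measure $S_L+s\omega_L$. Translate it so that $\int(h_{L_s}-h_L)u\,dS_L=0$, and set
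$$D_s^L=(h_{L_s}-h_L)/s.$$
The measure $\omega_L$ is weakly continuous in $L$, because support measures are [15, Theorem 4.2.1]. By Theorem 1, $L\mapsto D^L_s$ is therefore continuous into $C(S^{d-1})$ for fixed $s$.

For a polytope $P\in\mathcal K$, let $k_i$ be the mean of $f_P$ over $F_i$. The vector $k$ is bounded and normalized. By Lemma 2 below, the equation
$$Hg^P=ak\tag{7}$$
has a unique normalized solution, and $\|g^P\|_\infty\le C$. We also write $g^P(u_i)$ for $g_i^P$.

**Theorem 3.** (i) *As $s\to0$, $D_s^K$ converges in $L^1(\varphi)$ to a bounded function $g$ with $\int gu\,d\varphi=0$.*

(ii) *For $\varphi$-almost every $u$, we have $g^P(u)\to g(u)$ as $P\to K$ through polytopes in $\mathcal K$ that have $u$ as a facet normal.*

(iii) *$g=0$ in $L^1(\varphi)$ if and only if $\omega_K=0$.*

*Proof.* Lemma 1 below shows that, for $0<s\le s_0$ and every polytope $P\in\mathcal K$,
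$$D_s^P(u_i)-Cs\le g^P_i\le D^P_{-s}(u_i)+Cs,\qquad \|D^P_{\pm s}-g^P\|_1\le Cs.\tag{8}$$
Consequently
$$\int|D_s^P-D_t^P|\,dS_P\le C(|s|+|t|),\qquad \int(|D_s^P|-C)_+\,dS_P\le C|s|.$$
Both bounds pass to the limit $P\to K$. This gives (i), with $\int|D_s^K-g|\,d\varphi\le C|s|$.

It follows that $D^K_{\pm2^{-j}}(u)\to g(u)$ for $\varphi$-almost every $u$. For such $u$, let $P\to K$ in the first part of (8), and then let $s=2^{-j}\to0$. This proves (ii).

If $\omega_K=0$, then clearly $g=0$. Conversely, suppose $g=0$. By (8), $\|g^P\|_1\to0$ as $P\to K$. Since $g^P$ is bounded, (5) and (7) give $\mathcal E(g^P)\to0$. For Lipschitz $\psi$ on $S^{d-1}$, the energy of the vector $(\psi(u_i))_i$ stays bounded, by (6). Polarizing (5) and using the Cauchy–Schwarz inequality, we obtain $\int\psi\,d\omega_P=\langle Hg^P,\psi\rangle\to0$. Hence $\omega_K=0$. □

In the next three lemmas, $P$ is any polytope in $\mathcal K$. The constants do not depend on the number or shape of its facets.

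**Lemma 1.** *Let $h(s)$ be the vector of support numbers of $P_s$, and let $z=h(s)-h-sg^P$. Then*
$$\max_i(z_i)_++\|z\|_1+\sum_i|(Hz)_i|\le Cs^2.$$

*Proof.* For $0\le\tau\le1$, the $i$th facet belonging to the support numbers $(1-\tau)h+\tau h(s)$ contains the corresponding Minkowski combination of the $i$th facets of $P$ and $P_s$. By the Brunn–Minkowski inequality its area is at least $a_i(1+sk_i)^\tau$. Differentiation at $\tau=0$ gives $H(h(s)-h)\ge a\log(1+sk)$. Therefore $Hz\ge-Cs^2a$.

Next apply (2) with $L=P$ and $M=P_s$. Here $\Delta=s\sum a_ik_ih_i=(d-1)s\sum a_ig^P_i$, and
$$d\,\big(V(P_s)-V(P)\big)=\sum a_i(h_i(s)-h_i)+\Delta+s\sum a_ik_i(h_i(s)-h_i).$$
It follows that $\sum a_iz_i\le Cs^2+C|s|\,\|z\|_1$. By Lemma 2(b), the quantity to be estimated is at most $Cs^2+C|s|\,\|z\|_1$. The last term is absorbed if $s_0$ is small. □

**Lemma 2.** (a) *For every normalized $k$, the equation $Hz=ak$ has a unique normalized solution, and $\|z\|_\infty\le C\|k\|_\infty$.*

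(b) *Let $\delta>0$. If $z$ is normalized, $Hz\ge-\delta a$, and $\sum a_iz_i\le\delta$, then $\max_i(z_i)_++\|z\|_1+\sum_i|(Hz)_i|\le C\delta$.*

*Proof.* We first use Moser's iteration [12] to show that
$$Hz\ge-\delta a\quad\Longrightarrow\quad\max_iz_i\le C(\delta+\|z\|_1).\tag{9}$$
With $q=2d/(d-1)$, Lemma 3 and (5) give $\|z\|_q^2\le C(\mathcal E(z)+\|z\|_2^2)$ for all $z$. Let $(\mathcal L\zeta)_i=\sum_jw_{ij}h_ih_j(\zeta_j-\zeta_i)$. For $\zeta=z/h$,
$$-\mathcal L\zeta=(d-1)az-h\,Hz\le ah\big((d-1)\zeta+\delta\big).$$
Since $w_{ij}\ge0$, the vector $v=\max(\zeta,\delta)$ satisfies $-\mathcal Lv\le Cav$. By convexity, $-\mathcal L(v^p)\le Cp\,av^p$ for $p\ge1$. Multiplying by $v^p$ and summing gives $\mathcal E(hv^p)\le Cp\|v^p\|_2^2$, and hence
$$\|v\|_{pq}\le(Cp)^{1/(2p)}\|v\|_{2p}.$$
Taking $p=(q/2)^j$ for $j=0,1,\dots$, we get $\|v\|_\infty\le C\|v\|_2\le C\|v\|_\infty^{1/2}\|v\|_1^{1/2}$. This proves (9).

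For (a), let $z$ be a normalized solution. Since $(d-1)\sum a_iz_i=\sum a_ik_ih_i$, Lemma 3 gives $\|z\|_q^2\le C\|k\|_\infty^2+C\|k\|_\infty\|z\|_1$. Thus $\|z\|_1\le C\|k\|_\infty$, and (9) applied to $\pm z$ gives the bound. In particular, the kernel of $H$ consists of the linear vectors. Existence now follows from the symmetry of $H$.

For (b), note that
$$\sum h_i|(Hz)_i|=(d-1)\sum a_iz_i+2\sum h_i\big((Hz)_i\big)_-\le C\delta.$$
Let $k=\operatorname{sign}z-\Pi\operatorname{sign}z$, and solve $H\xi=ak$ by (a). Then $\|z\|_1=\langle H\xi,z\rangle=\langle\xi,Hz\rangle\le C\delta$. Now apply (9). □

The last lemma follows the method of Kolesnikov and Milman [8]; see also [16, Section 6] and [17].

**Lemma 3.** *With $q=2d/(d-1)$, every $z\in\mathbb R^N$ satisfies*
$$c\|z-\Pi z\|_q^2\le C\Big(\sum a_iz_i\Big)^2-\langle Hz,z\rangle.$$

*Proof.* Let $L$ be a smooth body of positive curvature with $\frac12rB\subset L\subset2RB$, and let $\mathrm{II}$ be its second fundamental form. For smooth $z$ on $S^{d-1}$ and $Z=z\circ n_L$, the second variation of volume is (see [8])
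$$\mathcal Q_L(z):=d(d-1)V(z,z,L,\dots,L)=\int_{\partial L}\big(Z^2\operatorname{tr}\mathrm{II}-\mathrm{II}^{-1}(\nabla_\partial Z,\nabla_\partial Z)\big).$$
Suppose first that $\int z\,dS_L=0$, and let $v$ be harmonic in $L$ with normal derivative $Z$. Reilly's formula [13] and completion of the square give
$$-\int_L|\nabla^2v|^2=\int_{\partial L}\big(Z^2\operatorname{tr}\mathrm{II}-2\langle\nabla_\partial Z,\nabla_\partial v\rangle+\mathrm{II}(\nabla_\partial v,\nabla_\partial v)\big)\ge\mathcal Q_L(z).$$
Let $x$ be the mean of $\nabla v$ over $L$. The trace embedding $H^1(L)\to L^q(\partial L)$ and Poincaré's inequality yield
$$\|Z-\langle x,n_L\rangle\|_{L^q(\partial L)}^2\le\|\nabla v-x\|^2_{L^q(\partial L)}\le C\int_L|\nabla^2v|^2\le-C\mathcal Q_L(z).$$
The constant is uniform, because the radial map from $B$ to $L$ is uniformly bi-Lipschitz.

Adding $\alpha h_L$ to such a $z$ adds $d(d-1)\alpha^2V(L)$ to $\mathcal Q_L(z)$. So for all smooth $z$, with $\Pi$ now taken in $L^2(S_L)$,
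$$c\|z-\Pi z\|^2_{L^q(S_L)}\le C\Big(\int z\,dS_L\Big)^2-\mathcal Q_L(z).$$
By continuity of mixed volumes and of $S_L$, this extends to nonsmooth $L$ and to all differences $z$ of support functions.

If $P$ is simple, let $P^\epsilon$ have support numbers $h+\epsilon z$, with $\epsilon$ small. The function $(h_{P^\epsilon}-h_P)/\epsilon$ takes the values $z_i$ at the $u_i$, and $\mathcal Q_P$ takes the value $\langle Hz,z\rangle$ on it. This proves the lemma for simple polytopes, centered or not. A generic perturbation of $h$ is simple and $H$ is continuous, so the general case follows. □

## 4. Central Limit Theorem for a Known Mean

From now on $g$ is a bounded Borel version of the function in Theorem 3. A measure $\nu$ near $\varphi$ can be made to satisfy Minkowski's condition by reweighting. Put
$$\beta=\beta(\nu)=\Big(\int uu'\,d\nu\Big)^{-1}\int u\,d\nu.$$
Let $Q(\nu)$ be the centered body with surface area measure $(1-\langle\beta,u\rangle)\,d\nu$, and let $\Phi(\nu)=J(Q(\nu))$. Choose $\epsilon_0$ so that on the convex set
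$$\mathcal N=\{\nu\ge0:\|\nu-\varphi\|_{BL}<\epsilon_0\}$$
we have $\int uu'\,d\nu\ge cI$, $|\beta|\le\frac12$, and $Q(\nu)\in\mathcal K$. Then $\Phi$ is continuous on $\mathcal N$. Almost surely $\nu_n\to\varphi$, so $Q_n=Q(\nu_n)$ is eventually defined.

Every centered convex body $K$ is covered by the next result: take $X$ to be the surface area of $K$ times the normal at a uniform point of $\partial K$.

**Theorem 4.** *Let $\mu$ be any law with mean zero and finite second moments that is not concentrated on a hyperplane. For every continuous $f$ there are constants $b_n$ such that*
$$\int_{Q_n}f=b_n+\frac1n\sum_{i=1}^n\big(\tilde g(X_i)-E\tilde g(X)\big)+o_p(n^{-1/2}).$$

*Proof.* Lemma 4 below, applied along a segment, shows that
$$|\Phi(\nu)-\Phi(\bar\nu)|\le C\|\nu-\bar\nu\|_{TV}\tag{10}$$
for finitely supported $\nu,\bar\nu\in\mathcal N$. Let $\chi(\nu)\in[0,1]$ be a Lipschitz function of $\|\nu-\varphi\|_{BL}$ that equals 1 up to $\epsilon_0/2$ and vanishes beyond $3\epsilon_0/4$. Put $\Psi=\chi\cdot(\Phi-J(K))$, extended by zero. Then $\Psi$ satisfies (10) for all finitely supported measures.

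Let $Z_n=\Psi(\nu_n)-\int g\,d\nu_n$. The Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}Z_n\le\sum_iE(Z_n-Z_{n,i})^2$ whenever each $Z_{n,i}$ is a square integrable function of the observations other than $X_i$. We obtain $Z_{n,i}$ by deleting the $i$th term of $\nu_n$. By symmetry,
$$n\operatorname{Var}Z_n\le E\xi_n^2,\qquad \xi_n=n\big[\Psi(\nu_n)-\Psi(\nu_n-\hat\delta_{X_1}/n)\big]-\tilde g(X_1).$$
Moreover $|\xi_n|\le C|X_1|$.

Almost surely, the measures $\nu_n^\tau=\nu_n-\tau\hat\delta_{X_1}/n$ converge to $\varphi$ uniformly in $\tau\in[0,1]$. In particular $\beta(\nu_n^\tau)\to0$ uniformly. When $X_1\ne0$, Lemma 4 therefore gives
$$\xi_n=|X_1|\int_0^1\Big[g^{Q(\nu_n^\tau)}\Big(\frac{X_1}{|X_1|}\Big)-g\Big(\frac{X_1}{|X_1|}\Big)\Big]d\tau+o(1).$$
The direction of $X_1$ almost surely avoids any given $\varphi$-null set. So Theorem 3(ii) and bounded convergence show that $\xi_n\to0$ almost surely. By dominated convergence, $n\operatorname{Var}Z_n\to0$. The result follows with $b_n=J(K)+E\Psi(\nu_n)$. □

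**Lemma 4.** *Let $\nu=\sum p_i\hat\delta_{y_i}\in\mathcal N$, where the weights $p_i>0$ and the vectors $y_i\neq0$ are $C^1$ functions of a real parameter and the directions $u_i$ are distinct. With $P=Q(\nu)$,*
$$d\Phi=\sum_i(1-\langle\beta,u_i\rangle)\big(|y_i|g_i^P\,dp_i+p_i\langle W_i,dy_i\rangle\big)+O\Big(|\beta|\sum_i\big(|y_i||dp_i|+p_i|dy_i|\big)\Big),$$
*where*
$$W_i=\dot c_i[g^P]-\frac1{a_i}\int_{F_i}f_P(x)(x-c_i).$$

*Proof.* Put $m_i=p_i(1-\langle\beta,u_i\rangle)=a_i/|y_i|$. By (3), $\partial V/\partial t_i=m_i$ and $\partial V/\partial y_i=-m_ic_i$.

We first check that $t$ is $C^1$ along the path. Let $Y$ be the matrix with rows $y_i'$. By Lemma 2(a), the kernel of $V_{tt}$ is the range of $Y$. Hence $(t,\lambda)\mapsto(V_t+Y\lambda,\,Y't)$ has an invertible Jacobian. The implicit function theorem gives a local $C^1$ solution of $V_t+Y\lambda=m$, and $\lambda=0$ because $Y'V_t=0=Y'm$. By Theorem 1 this solution describes a translate of $P$. Centering is a $C^1$ operation.

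Along a path of centered polytopes, linear functions contribute nothing to (3). So we may use $f_P$ in place of $f$:
$$d\Phi=\sum_im_ik_i\,dt_i-\sum_im_i\Big\langle\frac1{a_i}\int_{F_i}f_P(x)\,x,\ dy_i\Big\rangle.$$
Let $\gamma_i=|y_i|g_i^P$. Moving $t$ in the direction $\gamma$ changes $m_i$ at the rate $m_ik_i$, by (7), and changes $m_ic_i$ at the rate $m_i(k_ic_i+\dot c_i[g^P])$. By the symmetry of the second derivatives of $V$,
$$\sum_im_ik_i\,dt_i=\gamma'V_{tt}\,dt=\gamma'(dm-V_{ty}\,dy)=\sum_i\gamma_i\,dm_i+\sum_im_i\langle k_ic_i+\dot c_i[g^P],dy_i\rangle.$$
Therefore $d\Phi=\sum\gamma_i\,dm_i+\sum m_i\langle W_i,dy_i\rangle$.

Now insert
$$dm_i=(1-\langle\beta,u_i\rangle)\,dp_i-p_i\langle d\beta,u_i\rangle-p_i\langle\beta,du_i\rangle.$$
We have $|y_i||du_i|\le|dy_i|$ and $|d\beta|\le C\sum(|y_i||dp_i|+p_i|dy_i|)$. Since $g^P$ is normalized, $\sum p_i\gamma_iu_i=\sum p_i\gamma_i\langle\beta,u_i\rangle u_i=O(|\beta|)$. The last two terms of $dm_i$ thus contribute only to the stated error. □

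## 5. Central Limit Theorem for the Sample Polytope

We come to the main result. The variance has the same form as in Theorem 2, although $g$ is not known to be differentiable, or even continuous. The role of $\nabla\tilde g$ is played by the limit $G$ below.

**Theorem 5.** *Let $d\ge2$, let $\mu$ be absolutely continuous with mean zero and finite second moments, and let $f$ be continuous. Suppose that either $E|X|^{-1}<\infty$ or $f$ is constant. Then, as $s\to0$, $\nabla D_s^K(X)$ converges in probability to an integrable vector $G(X)$, and*
$$\int_{P_n}f=b_n+\frac1n\sum_{i=1}^n\big(\tilde g(X_i)-E\tilde g(X)-\langle EG(X),X_i\rangle\big)+o_p(n^{-1/2}),\tag{11}$$
*with $b_n$ as in Theorem 4. Hence $\sqrt n\,(\int_{P_n}f-b_n)$ is asymptotically normal with mean zero and variance*
$$\sigma_f^2=\operatorname{Var}\big[\tilde g(X)-\langle EG(X),X\rangle\big].$$
*One may replace $b_n$ by any median of $\int_{P_n}f$. The convergence holds jointly for finitely many such $f$ and finitely many of the statistics in Theorem 2. Finally, $\sigma_f=0$ if and only if $f$ agrees on $\partial K$ with a linear function $x\mapsto\langle v,x\rangle$.*

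*Proof.* By Theorem 4, (11) amounts to
$$J(P_n)-J(Q_n)=-\langle EG(X),\overline X_n\rangle+o_p(n^{-1/2}).\tag{12}$$

Suppose first that $E|X|^{-1}<\infty$. Fix $M>0$ and put $\rho=M/\sqrt n$. Let $\iota_i$ be the indicator of $\{|X_i|>2\rho\}$. For $|\theta|\le\rho$ define
$$y_i=X_i-\iota_i\theta,\qquad \nu_{n,\theta}=\frac1n\sum_i\hat\delta_{y_i},\qquad T_n(\theta)=\Phi(\nu_{n,\theta}).$$
Then $|y_i|\ge|X_i|/2$ and $\|\nu_{n,\theta}-\nu_n\|_{BL}\le3\rho$. For large $n$, $T_n$ is therefore defined on the event $A_n=\{\|\nu_n-\varphi\|_{BL}<\epsilon_0/2\}$, which almost surely holds eventually. Let $W_i$ be the vectors of Lemma 4 for $\nu_{n,\theta}$, and set $W_i=0$ off $A_n$. By (7) and Lemma 5 below, $\sum a_i|W_i|^2\le C$. Hence
$$\frac1n\sum_i|X_i||W_i|^2\le C,\qquad \frac1n\sum_i|W_i|\le C\Lambda_n,\qquad \Lambda_n:=1+\Big(\frac1n\sum_i|X_i|^{-1}\Big)^{1/2}.\tag{13}$$

On $A_n$, wherever no two $y_i$ are parallel, Lemma 4 gives
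$$\nabla T_n(\theta)=-\frac1n\sum_i\iota_iW_i+O\big(|\beta(\nu_{n,\theta})|\Lambda_n\big).\tag{14}$$
Almost surely the exceptional $\theta$ lie in an algebraic set that does not contain 0. A line not contained in this set meets it in finitely many points. As $T_n$ is continuous, it is Lipschitz on $\rho B$ with constant $C\Lambda_n$.

Take any deterministic sequence $\theta=\theta_n$ with $|\theta_n|\le\rho$. Lemma 6 below shows that $G$ exists and that $W_1\to G(X_1)$ in probability. By (13) and exchangeability, every event $A$ satisfies
$$E\big[|W_1|1_A\big]\le C\big(E\big[|X_1|^{-1}1_A\big]\big)^{1/2}.$$
So $W_1$ is uniformly integrable in $n$. Thus $G(X)$ is integrable and $E|\iota_1W_1-G(X_1)|\to0$. Also $E\Lambda_n^2\le C$, and $\beta(\nu_{n,\theta_n})$ is bounded on $A_n$ and tends to zero almost surely. By (14) and the law of large numbers,
$$E\big[1_{A_n}|\nabla T_n(\theta_n)+EG(X)|\big]\to0.$$
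These expectations are uniformly bounded. Taking $\theta_n=\tau v/\sqrt n$ and integrating over $0\le\tau\le1$, we obtain, for each $|v|\le M$,
$$\sqrt n\,\big(T_n(v/\sqrt n)-T_n(0)\big)\to-\langle EG(X),v\rangle\quad\text{in probability.}$$
The left side has Lipschitz constant $C\Lambda_n=O_p(1)$ in $v$. So the convergence is uniform over $|v|\le M$, and we may substitute $v=\sqrt n\,\overline X_n$ on the event $|\overline X_n|\le\rho$. On that event,
$$\|\varphi_n-\nu_{n,\overline X_n}\|_{TV}\le\frac{5\rho}n\,\#\{i:|X_i|\le2\rho\}=o_p(n^{-1/2}).\tag{15}$$
Now $\Phi(\varphi_n)=J(P_n)$ and $T_n(0)=J(Q_n)$. Since $M$ is arbitrary, (10) and (15) yield (12).

Suppose instead that $f$ is constant, say $f=1$. Then $K_s$ is a translate of $(1+s)^{1/(d-1)}K$, so
$$\tilde g=\frac{h_K-\langle x_0,\cdot\rangle}{d-1},\qquad G=\frac{\nabla h_K-x_0}{d-1},\qquad x_0=\Big(\int uu'\,d\varphi\Big)^{-1}\int h_Ku\,d\varphi.$$
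For $L=P_n$ or $L=Q_n$ we have, almost surely,
$$\begin{aligned}\int h_L\,d(S_{P_n}-S_{Q_n})&=\frac1n\sum_i\big[h_L(X_i-\overline X_n)-h_L(X_i)\big]+\Big\langle\beta(\nu_n),\int h_Lu\,d\nu_n\Big\rangle\\&=-\langle E\nabla h_K(X)-x_0,\overline X_n\rangle+o(|\overline X_n|).\end{aligned}$$
To justify the last step, let $e_\delta(x)$ be the largest distance from $\nabla h_K(x)$ to a subgradient of $h_L$ at a point within $\delta$ of $x$, over all $L$ within $\delta$ of $K$. By convergence of faces, $Ee_\delta(X)\to0$ as $\delta\to0$. The step then follows from the mean value theorem and the strong law. Applying (2) to $P_n$ and $Q_n$ in both orders gives (12).

Joint normality follows from (11) and Theorem 2. The limit law has the unique median 0, which gives the statement on medians.

It remains to decide when $\sigma_f=0$. A positively homogeneous function of degree one takes each nonzero value only on a Lebesgue null set. So $\sigma_f=0$ forces $g(u)=\langle EG(X),u\rangle$ for $\varphi$-almost every $u$. By Theorem 3(i) and (iii), $g=0$ and $\omega_K=0$. Since $\varphi$ is absolutely continuous, almost every $x\in\partial K$ equals $\nabla h_K(n_K(x))$, and $d\omega_K/d\varphi=f_K\circ\nabla h_K$. Thus $f_K=0$ on $\partial K$, so $f$ is linear there. Conversely, if $f$ is linear on $\partial K$, then $f_K=0$ there by the divergence theorem. In that case $K_s=K$, and $g$ and $G$ vanish. □

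The next lemma uses McCann's displacement interpolation [11]. Related estimates for the dependence of transport potentials on the Wasserstein distance are given in [10] and [14].

**Lemma 5.** *For every polytope $P\in\mathcal K$ and every $z\in\mathbb R^N$,*
$$\sum_ia_i|\dot c_i[z]|^2\le C\sum_i\Big(\frac{(Hz)_i^2}{a_i}+a_iz_i^2\Big).$$

*Proof.* Centering plays no role here, so by continuity we may assume that $P$ is simple. Let $P(\tau)$ have support numbers $h+\tau z$, with facets $F_i(\tau)$ of area $a_i(\tau)$. Integrals of polynomials over these sets are smooth near $\tau=0$. Dots denote derivatives at 0.

Let $(Z_+,Z_-)$ be the optimal quadratic coupling of the uniform laws on $F_i(\tau)$ and $F_i(-\tau)$, and put
$$v_i=\limsup_{\tau\downarrow0}\frac{(E|Z_+-Z_-|^2)^{1/2}}{2\tau}.$$
Then $|\dot c_i|\le v_i$. Likewise, the mean over $F_i(\tau)$ of a fixed polynomial has derivative $O(v_i)$.

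The midpoint $(Z_++Z_-)/2$ lies in $F_i$. Its density is at most $(a_i(\tau)a_i(-\tau))^{-1/2}$, by the change of variables formula of [11] and the inequality $\det\frac12(I+A)\ge(\det A)^{1/2}$ for positive semidefinite $A$. Let $\psi(x)=9R^2-|x|^2$, and write $I_i(\tau)=\int_{F_i(\tau)}\psi=a_i(\tau)\psi_i(\tau)$. Since $\psi>0$ on $P$,
$$I_i(0)\ge\sqrt{a_i(\tau)a_i(-\tau)}\,\Big(\frac{\psi_i(\tau)+\psi_i(-\tau)}2+\frac14E|Z_+-Z_-|^2\Big).$$
Expansion to second order shows that $v_i$ is finite and that
$$2a_iv_i^2\le-\ddot I_i+\frac{\dot a_i^2}{a_i}\psi_i+2\dot a_i\dot\psi_i\le-\ddot I_i+C\frac{\dot a_i^2}{a_i}+C|\dot a_i|v_i.\tag{16}$$

With $\eta=\operatorname{div}(\psi x)$, the divergence theorem gives $\sum_i(h_i+\tau z_i)I_i(\tau)=\int_{P(\tau)}\eta$. Differentiating twice and using (3), we find
$$-\sum_ih_i\ddot I_i=\sum_iz_i\,\frac d{d\tau}\Big|_{\tau=0}\int_{F_i(\tau)}(2\psi-\eta)\le C\sum_i|z_i|\big(|\dot a_i|+a_iv_i\big).$$
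Multiply (16) by $h_i$ and sum over $i$. The terms linear in $v_i$ are absorbed by the Cauchy–Schwarz inequality, leaving $\sum a_iv_i^2\le C\sum(\dot a_i^2/a_i+a_iz_i^2)$. Since $\dot a=Hz$, this is the claim. □

**Lemma 6.** *Let $\mu$ be absolutely continuous. Then $\nabla D_s^K(X)$ has a limit $G(X)$ in probability as $s\to0$. In the notation of the proof of Theorem 5, $W_1\to G(X_1)$ in probability for every deterministic sequence $\theta_n$ with $|\theta_n|\le M/\sqrt n$.*

*Proof.* We work on $A_n$ with $P=Q(\nu_{n,\theta_n})$. Almost surely $P$ has $n$ facets and converges to $K$. Put $\ell=n^{-1/(d-1)}$. Given $\epsilon>0$, call the index $i$ *regular* if
$$\epsilon\le|y_i|\le\frac1\epsilon,\qquad \min_{j\ne i}|u_i-u_j|\ge\epsilon\ell,\qquad \sum_jw_{ij}|u_i-u_j|^2\le\frac{\ell^{d-1}}\epsilon.$$

We claim that the probability that the index 1 is not regular has upper limit at most $\delta(\epsilon)$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. This is clear for the first condition. For the third it follows from (6) and exchangeability.

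For the second, note that the $y_i$ are iid and that their law tends to $\mu$ in total variation. So the densities $\pi_n$ of $u_1$ on $S^{d-1}$ are uniformly integrable. Let $\bar\pi_n(u)$ be the mean of $\pi_n$ over the cap of radius $\epsilon\ell$ about $u$. Given $u_1$, the condition fails with probability at most $C\epsilon^{d-1}\bar\pi_n(u_1)$. As $\bar\pi_n$ has integral 1, the set $\{\bar\pi_n>\epsilon^{-1/2}\}$ has spherical measure at most $\epsilon^{1/2}$. Uniform integrability now proves the claim.

Next we show that regular facets are small and round. For regular $i$, the area $a_i$ lies between $\epsilon\ell^{d-1}/2$ and $2\ell^{d-1}/\epsilon$. Also
$$\sum_jw_{ij}\le C_\epsilon\ell^{d-3},\qquad \operatorname{vol}_{d-2}(\partial F_i)\le\sum_jw_{ij}|u_i-u_j|\le C_\epsilon\ell^{d-2}.$$
The inradius $r_i$ of $F_i$ satisfies $r_i\ge a_i/\operatorname{vol}_{d-2}(\partial F_i)\ge\ell/C_\epsilon$. By convexity, $a_i\ge c\,r_i^{d-2}\operatorname{diam}F_i$. Therefore
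$$\operatorname{diam}F_i\le C_\epsilon\ell,\qquad(\operatorname{diam}F_i)^2\sum_jw_{ij}\le C_\epsilon a_i.\tag{17}$$

Fix $s$. Let $z$ be as in Lemma 1, and let $c_i(s)$ be the center of mass of the $i$th facet of $P_s$. Then
$$s\,\dot c_i[g^P]-(c_i(s)-c_i)=\big(\dot c_i[h(s)]-c_i(s)\big)-\dot c_i[z].$$
The vector $(h_j(s)-\langle c_i(s),u_j\rangle)_j$ is nonnegative and vanishes at $j=i$. So (4) gives
$$a_i\big|\dot c_i[h(s)]-c_i(s)\big|\le\operatorname{diam}F_i\cdot(Hh(s))_i.$$
Here $\sum_i|(Hh(s))_i|\le C$, because $Hh(s)=(d-1)a+sak+Hz$.

Applying (4) to $z-(z_i/h_i)h$, and then using (17) and the Cauchy–Schwarz inequality, we obtain
$$\sum_{i\text{ regular}}a_i|\dot c_i[z]|\le C\|z\|_1+C_\epsilon\,\mathcal E(z)^{1/2}.$$
By (5) and Lemma 1, $\mathcal E(z)\le Cs^2\|z\|_\infty$. Finally, $|W_i-\dot c_i[g^P]|\le C\operatorname{diam}F_i$. Together these estimates give
$$\frac1n\sum_{i\text{ regular}}\Big|W_i-\frac{c_i(s)-c_i}s\Big|\le C_\epsilon\Big(\frac\ell{|s|}+|s|+\|z\|_\infty^{1/2}\Big).$$

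Let $n\to\infty$. Almost surely,
$$\limsup\|z\|_\infty\le e(s):=\max_{S^{d-1}}|h_{K_s}-h_K|+C|s|,$$
and $e(s)\to0$ as $s\to0$ by Theorem 1. By convergence of faces, $(c_1(s)-c_1)/s\to\nabla D_s^K(X_1)$ almost surely. Exchangeability and Fatou's lemma now yield
$$\limsup_{n\to\infty}E\min\big(1,|W_1-\nabla D^K_s(X_1)|\big)\le\delta(\epsilon)+C_\epsilon\big(|s|+e(s)^{1/2}\big).$$
Since $\epsilon$ is arbitrary, the left side tends to zero with $s$. As $W_1$ does not depend on $s$, the family $\nabla D_s^K(X_1)$ is Cauchy in probability, and $W_1$ converges to its limit. □

The estimates are uniform in $f$, so the result has a functional form. Regard integrable functions on $\mathbb R^d$, by periodization, as distributions on the torus $\mathbb T=\mathbb R^d/(4R\mathbb Z)^d$.

**Corollary.** *Let $\mu$ be absolutely continuous with mean zero, $E|X|^2<\infty$, and $E|X|^{-1}<\infty$. There are deterministic functions $\kappa_n:\mathbb R^d\to[0,1]$ such that, for every $\alpha>d/2$, $\sqrt n\,(1_{P_n}-\kappa_n)$ converges in law in the Sobolev space $H^{-\alpha}(\mathbb T)$ to a nonzero centered Gaussian element.*

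*Proof.* Take $\kappa_n=1_K+E[\chi(\nu_n)(1_{Q_n}-1_K)]$, so that $b_n=\int f\kappa_n$. Let $f$ run through the real trigonometric basis, which is uniformly bounded. Theorem 5 gives joint convergence of any finite set of Fourier coefficients, and the constant term has positive limiting variance.

On $A_n\cap\{|\overline X_n|\le M/\sqrt n\}$, each coefficient equals
$$\sqrt n\,\big(\Psi(\nu_n)-E\Psi(\nu_n)\big)+\sqrt n\,\big(J(P_n)-J(Q_n)\big).$$
The first term has second moment at most $C$, by the Efron–Stein inequality. The second is at most $CM\Lambda_n$ in absolute value for all basis functions at once, by (10), (15), and the Lipschitz bound for $T_n$. Since $\sum_{k\in\mathbb Z^d}(1+|k|)^{-2\alpha}<\infty$, the tails of the $H^{-\alpha}$ norm are asymptotically negligible in probability. This gives tightness. □

**Example.** Let $\mu$ satisfy the assumptions of the corollary and be rotation invariant. Then $K=\varrho B$ for some $\varrho>0$. Suppose $f(\varrho u)=Y(u)$ is a spherical harmonic of degree $l\ge2$ with mean square 1. The equation $\det(\nabla^2h+hI)=\varrho^{d-1}(1+sY)$ for $h_{K_s}$ can be solved smoothly in $s$, and linearization gives $g=-\varrho Y/((l-1)(l+d-1))$ and $EG(X)=0$. Thus
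$$\sigma_f^2=\frac{\varrho^2E|X|^2}{(l-1)^2(l+d-1)^2}.$$
For the volume, $\sigma_1^2=\varrho^2\operatorname{Var}|X|/(d-1)^2$.

The same example shows that $b_n$ cannot always be replaced by $J(K)$. Let $L_n$ be the polytope circumscribed about $B$ with the facet normals of $P_n$. Caps of radius $cn^{-1/(d-1)}$ about these normals cover at most half of the sphere, so $V(L_n)\ge V(B)(1+cn^{-2/(d-1)})$. Minkowski's inequality gives
$$\varphi_n(S^{d-1})\ge d\,V(P_n)^{(d-1)/d}V(L_n)^{1/d}.$$
The left side is $\varphi(S^{d-1})+O_p(n^{-1/2})$. Hence $V(P_n)\le V(K)-cn^{-2/(d-1)}+O_p(n^{-1/2})$. For $d\ge6$, it follows that $\sqrt n\,(V(P_n)-V(K))\to-\infty$ in probability.

## 6. Final Remarks

1. The bias cancels when two samples of equal size are compared. If $P_n^*$ is an independent copy of $P_n$, then under the assumptions of Theorem 5, $\sqrt n\,(\int_{P_n}f-\int_{P_n^*}f)$ is asymptotically normal with mean zero and variance $2\sigma_f^2$, in every dimension. We have not determined the size of $b_n-J(K)$ for general $K$.

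2. The condition $E|X-EX|^{-1}<\infty$ is used only to control the tilting of very small facets, through (13). We do not know whether it can be removed for nonconstant $f$.

3. Positioning by the center of mass makes the derivative of $J$ an integral of a bounded function over the boundary. The Steiner point and the mean width do not have this property, and the present argument does not cover them.
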